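# Safe Circumnavigation of a Moving Hostile Target: Range-Only Sensing Doubles the Narrowest Annulus at Large Standoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar robot with constant speed $V$ and turn-rate limit $\Omega_{\max}$ must circle a hostile target without ever entering a safety circle around it. The target may move in any way at speed at most $V_H<V$, and the robot measures only the noise-free range. We study the narrowest annulus, bordering the safety circle, in which the robot can eventually be kept. As the safety radius grows, its width tends to $4(V_H/\Omega_{\max})\arcsin(V_H/V)$. This is exactly twice the limit for a robot that sees the target's position. We give explicit two-sided bounds when the safety radius satisfies explicit size conditions. The robot may start with any unknown bearing, at least twelve turning radii outside the safety circle. The lower bound holds for every causal controller and rests on two target motions that no maneuver can distinguish. The upper bound is achieved, after a finite start-up maneuver, by a relay controller with one internal state and no range-rate measurement.

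## I. Introduction

A vehicle that monitors a dangerous object must stay far enough away to survive and close enough to observe. Without satellite positioning, the distance to the object may be its only measurement. A hostile object can also move: it may charge, flee, or maneuver so as to mislead the sensor. The designer then needs to know whether safe circumnavigation is still possible, and how much accuracy is lost by measuring only the range.

For a stationary target, Cao [2] steers a unicycle with the help of an auxiliary circle. Bhati, Vaishnavi and Jain [1], whose paper is our starting point, add a safety guarantee through a barrier Lyapunov function. Their controller needs the range-rate and a restricted initial bearing. Safe range-only controllers are given in [3], [4], again for stationary targets.

For moving targets, Shames et al. [5] treat slow drift with a holonomic agent that knows its own position. Matveev, Teimoori and Savkin [6] and Dong et al. [7] treat unicycles and targets of bounded acceleration. They show that holding an exact range requires the robot to out-accelerate the target, and the error bound in [7] grows with the target's acceleration. Targets limited only in speed are classical in differential games [8]–[10], but there the state is observed. To our knowledge, the best range-only accuracy against such a target has not been determined.

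*Main Features and Contributions:* We determine this accuracy in the limit of a large safety radius, for every target speed below the robot's (Theorem 1). There are three ingredients.

1. We make the radius of the auxiliary circle of [1], [2] a controller state. The robot turns right outside this circle and left inside it. On the circle, the law reduces to a PD-like law of the type in [7]. Our invariant set is defined by a variant of the function $\eta$ of [1].
2. We prove that the robot winds around the target even when the target is fast enough to reverse the rotation of the line of sight temporarily. We also remove all prior knowledge of the bearing.
3. We construct twin targets that give identical range records under every maneuver. Indistinguishable targets are a familiar device in lower bounds; see [11] for a different sensor model. We combine the twins with barriers of the kind found in [8]–[10], which we verify directly.

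*Preliminaries:* We identify the plane with $\mathbb C$ and write $\operatorname{sat}x=\max\{-1,\min\{1,x\}\}$. Discontinuous equations are understood in the sense of Filippov, and have local solutions when the right-hand side is measurable and locally bounded [12]. Relations involving derivatives hold almost everywhere (a.e.). We often use that a Lipschitz function has zero derivative a.e. on each of its level sets.

## II. System Description and Problem Formulation

### A. System Description

Choose units with $V=\Omega_{\max}=1$, so that lengths are measured in minimum turning radii. The robot position $p$ and target position $p_H$ obey
$$\dot p=e^{i\psi},\qquad \dot\psi=\Omega\in[-1,1],\qquad |\dot p_H|\le\nu\triangleq V_H/V .$$
Write $p_H-p=re^{i\gamma}$, where $r$ is the range and $\gamma$ is the continuous line-of-sight (LoS) angle. Put $\varphi=\psi-\gamma-\pi/2$, so that $\varphi=0$ when the target is directly to the robot's right. With $\dot p_H=(a-ib)e^{i\gamma}$,
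$$\dot r=\sin\varphi+a,\qquad \dot\varphi=\Omega+\Lambda,\qquad \Lambda\triangleq-\dot\gamma=\frac{\cos\varphi+b}{r},\qquad a^2+b^2\le\nu^2. \tag{1}$$
We also use the folded angle $\chi=\arcsin(\sin\varphi)$ and the sign $q=\operatorname{sgn}\cos\varphi$. Where $\cos\varphi\ne0$,
$$\dot\chi=q(\Omega+\Lambda),\qquad qr\Lambda=\cos\chi+qb. \tag{2}$$

A *range-only law* is any rule that determines $\Omega$ on each interval $[0,t]$ from the robot's initial pose and the record of $r$ on $[0,t]$. It may use unlimited memory and may differentiate the record. A *full-information law* may use the record of $\gamma$ as well. An *outcome*, on a finite or infinite time interval, is a target motion together with a robot motion that obeys the law.

### B. Problem Formulation

**Problem 1.** Given a safety radius $r_s$ and a width $w$, find a law with the following properties for every initial state with $r(0)\ge r_s+12$. Every target motion admits an outcome, and all outcomes satisfy:

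- (P1) $r(t)\ge r_s$ at all times;
- (P2) $r(t)\le r_s+w$ for all sufficiently large $t$;
- (P3) $\gamma(t)\to-\infty$, that is, the robot circles the target clockwise infinitely often.

Conditions (P2) and (P3) concern infinite outcomes. Let $w_R$ and $w_F$ be the infima of the widths achievable by range-only and by full-information laws, respectively.

If $\nu\ge1$, the target can hold $p_H-p$ constant, so (P3) is impossible. We therefore assume the following.

**Assumption 1.** $0<\nu<1$ and $r_s>4/(1-\nu)$.

Define
$$\lambda=\frac2{r_s},\qquad \delta=\frac{1-\nu}{r_s},\qquad \mu=\frac{\nu}{1-2\lambda},\qquad \alpha=\arcsin\nu,\qquad \beta=\arcsin\mu .$$
Then $\delta<\lambda<1/2$ and $\nu<\mu<1$. Moreover, $|\Lambda|\le\lambda-\delta$ whenever $r\ge r_s$.

**Assumption 2.** With $k=\cos\beta$, either (i) $\nu<k$, or (ii) $9\lambda<k\min\{1-\nu,\,k/16\}$.

For each fixed $\nu\in(0,1)$, both assumptions hold for all large $r_s$. Assumption 1 is in force throughout.

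**Theorem 1.** *Under Assumptions 1 and 2,*
$$4\nu\alpha\le w_R\le4\mu\beta,\qquad 2\nu\alpha\le w_F\le2\mu\beta. \tag{3}$$
*The lower bounds need only Assumption 1. They hold even if (P3) is dropped and the initial state is fixed and known to the robot. In particular, for each $\nu\in(0,1)$, as $r_s\to\infty$,*
$$w_R=4\nu\arcsin\nu+O(1/r_s),\qquad w_R/w_F\to2 .$$

Sections III and IV prove the upper bounds, and Section V proves the lower bounds.

## III. Solution Approach and Control Design

### A. Solution Approach

Let $r_d$ be a nominal radius and $r_a(t)$ the radius of an auxiliary circle centered at the target. Set
$$s=r-r_a,\qquad J=\varphi+(r_a-r_d)/\mu .$$
Then
$$r-r_d=(s-\mu\varphi)+\mu J. \tag{4}$$
The two terms explain the factor of two in (3). The first is the error caused by the limited turn rate, and a relay will keep it within $\pm\mu\beta$. The second is a slowly varying offset. A robot that knows the bearing can set it to zero. With range alone, we will confine it to about $\pm\mu\beta$.

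### B. Control Design

Fix $h\in(0,1/2]$ and put $m=1-\cos\beta$. Starting from $r_a(0)=r(0)$, use
$$\Omega=-\operatorname{sgn}s,\qquad \dot r_a=-\mu(\Omega+c)+n,\qquad c=\lambda\operatorname{sat}\frac{r_a-r_d}{h}. \tag{5}$$
The anti-windup term $n$ equals $0$ for $|s|<m$ and $\operatorname{sgn}s$ for $|s|>m$. In the Filippov sense, $\Omega\in[-1,1]$ on $s=0$, and $n\operatorname{sgn}s\in[0,1]$ on $|s|=m$.

The right-hand side of the equation for $r_a$ is nonincreasing in $r_a$. Hence the range record determines $r_a$ uniquely, and with it $\Omega$ a.e. So (5) is a range-only law.

Suppose $r\ge r_s$. Where $s\ne0$, put $\sigma=\operatorname{sgn}s$. Since $\nu=\mu(1-2\lambda)$,
$$\sigma\dot s=\sigma(\sin\varphi+a+\mu c)-\mu-|n|\le\sigma\sin\varphi-\mu\lambda-|n|. \tag{6}$$
It follows that $|s|\le m$ at all times and $|n|\le|\sin\varphi|$ a.e. On $\{s=0\}$ we have $\dot s=0$ a.e., which gives
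$$\mu\Omega=-\dot r-\mu c,\qquad |\mu\dot\varphi+\sin\varphi|\le\mu(1-\delta). \tag{7}$$
For the function $\eta=1-\cos\varphi+|s|$, inequality (6) gives
$$\dot\eta\le(\lambda-\delta)|\sin\varphi|-\mu\lambda\qquad(s\ne0). \tag{8}$$

Define, with angles taken modulo $2\pi$,
$$\Theta=\{(\varphi,s):\eta\le m\},\qquad \Gamma=(\pi-\beta,\pi+\beta),\qquad T_0=\pi/\delta .$$
In $\Theta$ we have $|\varphi|\le\beta$ and
$$|s-\mu\varphi|\le\cos\varphi-\cos\beta+\mu|\varphi|\le\mu\beta, \tag{9}$$
because the middle expression increases with $|\varphi|$ on $[0,\beta]$.

**Lemma 1.** *Consider (5), with $c$ allowed to be any measurable signal satisfying $|c|\le\lambda$. As long as $r\ge r_s$, the following hold.*

*(a) The set $\Theta$ is forward invariant, and $n=0$ a.e. in it.*

*(b) If $\varphi(0)\notin\Gamma$, the state reaches $\Theta$ within time $T_0$.*

*(c) If $\varphi(0)\in\Gamma$, then $n=0$ while $\varphi$ stays in $\Gamma$. If it leaves $\Gamma$, the state reaches $\Theta$ within a further time $T_0$.*

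*(d) $\int|n|\,dt\le4$, and the continuous angle $\varphi$ stays in an interval of length $2\pi$.*

*Proof.* (a) Suppose $\eta$ is slightly larger than $m$. If $s\neq0$, then $|\sin\varphi|$ is at most slightly larger than $\mu$, so $\dot\eta<0$ by (8). If $s=0$, then $|\sin\varphi|>\mu$, so $\dot\eta=\dot\varphi\sin\varphi<0$ by (7). This proves invariance. In $\Theta$, the equality $|s|=m$ forces $\varphi=0$, so $n=0$ a.e.

(b) We treat the more general start $\varphi\in[0,\pi-\beta]$, $s\ge0$. The case of opposite signs is symmetric. By (6), $s$ cannot become negative while $\sin\varphi\ge0$.

Outside $\Theta$ there are two cases. If $s>0$, then $\dot\varphi\le-(1-\lambda)$. If $s=0$, then $\sin\varphi\ge\mu$, and (7) gives $\dot\varphi\le-\delta$. The same estimates give $\dot\varphi<0$ slightly beyond $\pi-\beta$, so $\varphi$ cannot move up into $\Gamma$.

Thus $\varphi$ decreases at rate at least $\delta$ until $\Theta$ is reached. Since $|s|\le m$, this happens no later than when $\varphi=0$.

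(c) In $\Gamma$, (8) gives $\dot\eta<0$ when $s\ne0$, while $\eta\le2$ when $s=0$. Hence $\eta\le2$, so $|s|\le1+\cos\varphi<m$ and $n=0$. At an exit through $\pi-\beta$ we have $s\ge0$, because $s<0$ implies $\dot\varphi>0$. The argument of (b) now applies. The other exit is symmetric.

(d) The term $n$ acts only during the monotone passage in (b), and only when $|\dot\varphi|\ge1-\lambda>1/2$. Hence $\int|n|\,dt\le2\int_0^\pi\sin\varphi\,d\varphi=4$. The motions described above cover an interval of length at most $\pi+2\beta$. ∎

**Theorem 2.** *Under (5), the following hold for every target motion as long as $r\ge r_s$.*

*(a) $\min\{r(0),r_d\}-12<r(t)<\max\{r(0),r_d\}+12$. In particular, $r>r_s$ for all time if $\min\{r(0),r_d\}\ge r_s+12$.*

*(b) If $\Theta$ is entered with $r_a\ge r_d$, then $r\ge r_d-2\mu\beta-h$ from then on.*

*(c) Suppose $r\ge r_s$ for all time. If $\Theta$ is reached, then eventually $|r-r_d|\le2\mu\beta+h$. Otherwise, eventually $|r-r_d|\le2\mu\beta+h+m$. Both bounds are less than $5$.*

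*Proof.* By (1) and (5),
$$\dot J=\Lambda-c+n/\mu. \tag{10}$$

(a) On an interval where $r_a\ge r_d+h$, we have $c=\lambda$ and $\mu\dot J\le|n|$. By Lemma 1(d), $r_a=r_d+\mu(J-\varphi)$ increases by at most $4+2\pi$ on that interval. The upper bound follows because $h+4+2\pi+m<12$. The lower bound is symmetric.

(b), (c) In $\Theta$, choose the branch $|\varphi|\le\beta$, and recall that $n=0$. If $J>\beta+h/\mu$, then $r_a>r_d+h$, so $\dot J\le-\delta$. Likewise, $J<-\beta-h/\mu$ gives $\dot J\ge\delta$. Each of the inequalities $J\le\beta+h/\mu$ and $J\ge-\beta-h/\mu$ is therefore reached in finite time and then persists. In (b), the second already holds on entry. Now apply (4) and (9).

If $\Theta$ is never reached, then $\varphi$ stays in $\Gamma$ and $n=0$. The same argument applies to $J-\pi$ and $\varphi-\pi$, with $|s-\mu(\varphi-\pi)|\le m+\mu\beta$ in place of (9). ∎

## IV. Circumnavigation from an Unknown Bearing

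### A. Rotation of the Line of Sight

A fast target can make $\Lambda$ negative even in $\Theta$. The next lemma shows that it cannot do so on average.

**Lemma 2.** *Let Assumption 2 hold. There are constants $\kappa>0$ and $C$, depending only on $\nu$ and $r_s$, with the following property. Consider a run of (5) with $r\ge r_s$, and an interval of length $T$ on which the state stays in $\Theta$ (so $q=1$) or $\varphi$ stays in $\Gamma$ (so $q=-1$). Then*
$$q\int r\Lambda\,dt\ge\kappa T-C .$$
*In case (ii) of Assumption 2, one can take $\kappa>5\lambda$.*

*Proof.* On the interval, $|\chi|\le\beta$ and $n=0$. In case (i), (2) gives $qr\Lambda\ge k-\nu>0$. In case (ii), put
$$g=qr\Lambda-\mu\Omega\tan\chi .$$
Since $\Omega=q\dot\chi-\Lambda$, we have $\int\Omega\tan\chi\,dt\ge\ln k-\lambda T/k$. It remains to bound $\int g\,dt$.

*Step 1: the set $s=0$.* By (7),
$$g=\frac{1+a\sin\chi+qb\cos\chi}{\cos\chi}+\mu c\tan\chi\ \ge\ 1-\nu-\frac\lambda k .$$

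*Step 2: an excursion.* Consider an interval of length $\tau$ on which $s$ has constant sign $\sigma$, with $s=0$ at both ends. The variable $x=\sigma\chi$ is monotone there, with $|\dot x|=1-\sigma\Lambda$. It sweeps an interval $[x_0-d,x_0+d]\subset[-\beta,\beta]$. For any continuous $F$ on this interval,
$$\Big|\int F(x(t))\,dt-\int_{x_0-d}^{x_0+d}F(x)\,dx\Big|\le\lambda\tau\max|F|. \tag{11}$$
Taking $F=1$ gives $\tau\le4d<2\pi$. Integrating the equality in (6) gives
$$0\le\int(\nu-\sigma a)\,dt\le\int\sin x\,dt-\mu\lambda\tau. \tag{12}$$
Together with (11) for $F=\sin$, this yields $\sin x_0\sin d\ge0$. Hence $x_0\ge0$.

Next, $b^2\le\nu^2-a^2\le2\mu(\nu-\sigma a)$, so
$$|b|\le\frac{\cos x_0}2+\frac{\mu(\nu-\sigma a)}{\cos x_0}.$$
On the excursion, $g=\cos x+qb+\mu\tan x$. By (12), $\int g\,dt\ge\int F(x(t))\,dt$ for
$$F(x)=\cos x-\frac{\cos x_0}{2}+\mu\Big(\tan x-\frac{\sin x}{\cos x_0}\Big),\qquad |F|\le\frac3k .$$
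For $0\le y\le d$,
$$\tan(x_0+y)+\tan(x_0-y)=\frac{\sin2x_0}{\cos^2x_0-\sin^2y}\ge2\tan x_0 .$$
So the bracket in $F$ has $x$-integral at least $2(d-\sin d)\tan x_0\ge0$. Using $\sin d\ge2d/\pi$, we obtain
$$\int_{x_0-d}^{x_0+d}F\,dx\ge(2\sin d-d)\cos x_0\ge\frac{kd}4\ge\frac{k\tau}{16}.$$
By (11), $\int g\,dt\ge(k/16-3\lambda/k)\tau$.

*Step 3: summation.* At most two excursions are cut by the ends of the time interval. Each lasts less than $2\pi$, and $|g|\le3/k$, so they affect only $C$. The claim follows with $\kappa=\min\{1-\nu,k/16\}-4\lambda/k>5\lambda$. ∎

### B. Start-Up Maneuver

A target that starts in $\Gamma$ may stay there, or leave at a time of its choosing. The following maneuver removes this possibility.

**Lemma 3.** *Let Assumption 2 hold, and let $R_0$ be given. There is a range-only maneuver that, from every state with $r(0)\ge r_s+12$, keeps $r>r_s$ and ends in finite time with $r\ge R_0$ and $\varphi\notin\Gamma$.*

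*Proof.* Fix $0<\varepsilon<(\beta-\alpha)/2$ and an integer $N>\pi/(\kappa\varepsilon)$. Then take $R$ large. Constants in $O(\cdot)$ do not depend on $R$ or on the target.

Run (5) with $r_d=R$ until $|r-R|\le5$. By Theorem 2, this is safe and takes finite time. Next make $N+1$ full turns, numbered $0,\dots,N$, each with $\Omega=1$ for time $2\pi$. Between consecutive turns, reset $r_a=r$ and run (5), still with $r_d=R$, for time $\varepsilon R$. By Theorem 2(a), $r=R+O(1)$ during this phase. Hence $\Lambda=O(1/R)$.

Call a target motion a *candidate* if it produces the range record observed up to the end of turn $N$. The robot knows the set of candidates, and the true motion belongs to it.

*Step 1: candidates stay close in angle.* Two candidates have the same $\dot r$, so by (1) and continuity,
$$\Big|\cos\frac{\varphi_1+\varphi_2}2\,\sin\frac{\varphi_1-\varphi_2}2\Big|=\frac{|\sin\varphi_1-\sin\varphi_2|}{2}\le\nu$$
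at all times. During each full turn, $(\varphi_1+\varphi_2)/2$ passes a multiple of $\pi$. At that moment, $\varphi_1-\varphi_2$ is within $2\alpha$ of $2\pi\mathbb Z$. This difference changes at rate at most $4/r$. Therefore, from turn $0$ to turn $N$,
$$\operatorname{dist}(\varphi_1-\varphi_2,\,2\pi\mathbb Z)\le2\alpha+4\varepsilon+O(1/R)<2\beta<\pi. \tag{13}$$

*Step 2: candidates cannot rotate in opposite senses.* Call a candidate *good at $j$* if $\varphi\notin\Gamma$ at the end of turn $j$. By Lemma 1, such a candidate is in $\Theta$ at the end of the next run. It has $|\varphi|\le\beta+O(1/R)$ modulo $2\pi$ after the next turn, and so is good at $j+1$.

A candidate that is good at $0$ thus spends all but at most $T_0$ of each run in $\Theta$. A candidate that is not good at $N$ is not good at any $j$. By Lemma 1(c), it stays in $\Gamma$ during each run, except possibly for the last $T_0$. Lemma 2 and $r=R+O(1)$ give, respectively,
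$$\int\Lambda\,dt\ge N\kappa\varepsilon-O(1/R),\qquad \int\Lambda\,dt\le-N\kappa\varepsilon+O(1/R).$$
If both kinds existed, $\varphi_1-\varphi_2$ would change by more than $2\pi$, contradicting (13).

*Step 3: decision.* If all candidates are good at $N$, stop. Otherwise none is good at $0$, so all lie in $\Gamma$ at the end of turn $0$. Choose their angles in $(\pi-\beta,\pi+\beta)$ at that time. By (13) and continuity, their pairwise differences remain below $2\beta$.

At the end of turn $N$, all these angles therefore lie in a known interval of length $2\beta$. Turn through the angle, of size at most $\pi$, that shifts its midpoint to $0$ modulo $2\pi$. Then $|\varphi|\le\beta+O(1/R)<\pi-\beta$. ∎

*Proof of the upper bounds in Theorem 1.* Take $r_d=r_s+2\mu\beta+2h$ and $R_0=r_d+2T_0+3$. Perform the maneuver of Lemma 3, and then start (5). Since $|\dot r|<2$, Lemma 1(b) shows that $\Theta$ is reached safely and with $r_a\ge r_d+2$.

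By Theorem 2(b), $r\ge r_s+h$ afterwards, so $r$ never reaches $r_s$. This proves (P1). Theorem 2(c) gives (P2) with $w=4\mu\beta+3h$.

Eventually $|r-r_d|<5$. In case (i) of Assumption 2, we then have $\Lambda\ge(k-\nu)/(r_d+5)$. In case (ii), over any later interval of length $T$,
$$r_d\int\Lambda\,dt\ge\int r\Lambda\,dt-5\lambda T\ge(\kappa-5\lambda)T-C .$$
Both give (P3). Letting $h\to0$ yields $w_R\le4\mu\beta$.

With full information, take $r_d=r_s+\mu\beta+h$ and proceed in the same way until $\Theta$ is reached. At that time $J>0$, since $r_a-r_d\ge2>\mu\beta$. Now use $c=\Lambda+\delta$ until $J=0$, and $c=\Lambda$ afterwards. Lemma 1 still applies because $|c|\le\lambda$. By (10), $J$ decreases to zero in finite time and stays there.

By (4) and (9), $r\ge r_s+h$ from the entry into $\Theta$ on, and eventually $r\le r_s+2\mu\beta+h$. The proof of Lemma 2 uses only $|c|\le\lambda$, so (P3) holds as before. Hence $w_F\le2\mu\beta$. ∎

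## V. Limits on Every Controller

Fix one initial state and a law whose outcomes from that state satisfy (P1) and (P2).

### A. Two Reductions

*A reacting target produces outcomes.* Let $0<\nu'<\nu$ and $\Delta=\nu-\nu'$. Given an outcome on $[0,t_0]$, put $\tilde\psi(t)=\psi(\max\{t-\Delta,t_0\})$ for $t\ge t_0$. Let $(r,\gamma)$ evolve by (1) with $\tilde\psi$ in place of $\psi$, under a feedback $(a,b)$ of norm at most $\nu'$.

This motion can be constructed on successive intervals of length $\Delta$. On each interval $\tilde\psi$ is already known, so we solve for $(r,\gamma)$, and the law then supplies $\psi$. The target $p_H=p+re^{i\gamma}$ has velocity
$$e^{i\psi}-e^{i\tilde\psi}+(a-ib)e^{i\gamma},$$
whose norm is at most $\Delta+\nu'=\nu$. We thus obtain an outcome, and (P1) lets the construction continue indefinitely.

The delayed heading also has turn rate at most $1$. Below we work in this delayed model and drop the tilde and the prime. The bounds obtained are continuous in $\nu'$, so they pass to the limit $\nu'\uparrow\nu$.

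*The annulus may be assumed invariant.* Some finite outcome has the property that all its continuations stay in $[r_s,r_s+w]$ from its final time on. Otherwise we could repeatedly continue to a time with $r>r_s+w$, and then for one more unit of time. The resulting infinite outcome would violate (P2). All strategies below start at the end of such a finite outcome.

### B. Sprints

Let
$$G(x)=\int_{-\alpha}^x(\nu+\sin y)\,dy=\nu(x+\alpha)+\cos\alpha-\cos x .$$
For $\sigma=\pm1$ and $r\geq4$, define
$$D_\sigma(r,\chi)=\max_{|\omega|\le\pi/3}\big[r\cos\omega+\sigma G\big(\sigma(\chi+\omega)\big)\big]. \tag{14}$$

**Lemma 4.** *Suppose a continuation reaches a state with $\nu+\sigma\sin\chi>0$. Then $D_+(r,\chi)\le r_s+w$ if $\sigma=1$, and $D_-(r,\chi)\ge r_s$ if $\sigma=-1$.*

*Proof.* The bracket in (14) is strictly concave in $\omega$. Its derivative is positive at $-\pi/3$ and negative at $\pi/3$. So the maximizer $\omega(r,\chi)$ is interior and smooth, has the sign of $\nu+\sigma\sin\chi$, and satisfies
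$$Y\triangleq r\sin\omega=\nu+\sigma\sin(\chi+\omega).$$
Also $\partial_rD_\sigma=\cos\omega$ and $\partial_\chi D_\sigma=Y$.

While $\omega>0$, let the target use $(a,b)=\sigma\nu(\cos\omega,\,q\sin\omega)$. Where $\cos\varphi\ne0$, (1) and (2) give
$$\dot D_\sigma=\sin(\chi+\omega)+\sigma\nu+Yq\Omega=Y(\sigma+q\Omega),$$
so $\sigma\dot D_\sigma\ge0$. Moreover,
$$\sigma\dot r=\sigma\sin\chi+\nu\cos\omega\ge r\sin\omega-\omega-\omega^2/2\ge\omega. \tag{15}$$
On $\{\cos\varphi=0\}$ we have $\dot\chi=0$ a.e., so $\sigma\dot D_\sigma=\sigma\dot r\cos\omega\ge0$ there too. Thus $\sigma D_\sigma$ is nondecreasing.

Since $r$ is bounded, (15) shows that $\omega$ either reaches $0$ or tends to $0$ along a sequence of times. As $\omega\to0$, we have $\sigma\chi\to-\alpha$ and hence $D_\sigma-r\to0$. The initial value of $\sigma D_\sigma$ is therefore at most $\sup_t\sigma r(t)$, which proves the claim. ∎

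### C. Twin Targets

**Lemma 5.** *If the law is range-only, there are two continuations with the same range record and the same robot motion whose angles are $\varphi_\pm=\bar\varphi\pm\zeta$, where $\zeta(t)\uparrow\alpha$ and $\dot r=\sin\bar\varphi\cos\zeta$.*

*Proof.* Start from $\bar\gamma=\gamma$ and $\zeta=0$, put $\bar\varphi=\psi-\bar\gamma-\pi/2$, and solve
$$\dot r=\sin\bar\varphi\cos\zeta,\qquad \dot{\bar\gamma}=-\frac{\cos\bar\varphi\cos\zeta}{r},\qquad \dot\zeta=\frac{\nu-\sin\zeta}{r}.$$
We do this step by step as in Section V-A, giving the record of $r$ to the law. Note that $0\le\zeta<\alpha$.

Place two targets at range $r$ and LoS angles $\gamma_\pm=\bar\gamma\mp\zeta$. Substitution in (1) shows that their velocities are
$$(a_\pm,b_\pm)=\pm\big[\sin\zeta\,(-\cos\bar\varphi,\ \sin\bar\varphi)+(0,\ \nu-\sin\zeta)\big].$$
Each has norm at most $\sin\zeta+(\nu-\sin\zeta)=\nu$. The law responds identically to both targets, so both motions give outcomes. Finally, $r\le r_s+w$ implies $\zeta\uparrow\alpha$. ∎

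*Proof of the lower bounds in Theorem 1.* Consider a range-only law and the twins of Lemma 5. Since $r$ is bounded and $\dot r$ is continuous, there are times $t_j\to\infty$ with $\dot r(t_j)\to0$. Hence $\sin\bar\varphi(t_j)\to0$. After relabeling the twins at each $t_j$ if necessary, their folded angles satisfy $\chi_+\to\alpha$ and $\chi_-\to-\alpha$.

Apply Lemma 4 at time $t_j$, with $\sigma=1$ for the first twin and $\sigma=-1$ for the second. The twins have the same range $r$. Let $\omega_j$ be the maximizer in $D_-(r,\chi_-)$, and use it as a trial value in $D_+(r,\chi_+)$. The terms $r\cos\omega_j$ cancel, and
$$\begin{aligned}
w&\ge D_+(r,\chi_+)-D_-(r,\chi_-)\\
&\ge G(\alpha+\omega_j)+G(\alpha-\omega_j)-o(1)\\
&=4\nu\alpha+2\cos\alpha\,(1-\cos\omega_j)-o(1).
\end{aligned}$$
Thus $w\ge4\nu\alpha$.

For a full-information law, let the target pursue the robot with $(a,b)=(-\nu,0)$. Since $\dot r=\sin\chi-\nu$ and $r\ge r_s$, we have $\limsup\chi\ge\alpha$. Along a suitable sequence of times, Lemma 4 and the trial value $\omega=0$ give
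$$r_s+w\ge D_+(r,\chi)\ge r+G(\chi)\ge r_s+2\nu\alpha-o(1).$$
Thus $w\ge2\nu\alpha$. This completes the proof of Theorem 1. ∎

**Remark 1 (localization).** The twins are at distance $2r\sin\zeta$ from each other. So along any range-only law satisfying (P1) and (P2), every range-only estimate $\hat p_H$ has a worst-case value of $\limsup|\hat p_H-p_H|/r$ of at least $\nu$. Our controller nearly attains this limit. In $\Theta$, the point at distance $r\cos\beta$ directly to the robot's right has squared error $r^2(1+\cos^2\beta-2\cos\beta\cos\varphi)\le\mu^2r^2$.

## VI. Numerical Values

The table evaluates (3), rounded outward, in units of the minimum turning radius. The entries come from the formulas and not from simulation.

| $\nu$ | $r_s$ | Case of Assumption 2 | $w_F$ | $w_R$ |
|---|---|---|---|---|
| 0.25 | 100 | (i) | 0.126 to 0.138 | 0.252 to 0.275 |
| 0.5 | 100 | (i) | 0.523 to 0.571 | 1.047 to 1.142 |
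| 0.9 | 10 000 | (ii) | 2.015 to 2.018 | 4.031 to 4.036 |

For $\nu=1/2$, both assumptions hold as soon as $r_s\ge10$.

## VII. Conclusion and Further Remarks

Range measurements suffice to circle any slower target safely, provided the safety radius is large enough. No bound on the target's acceleration is needed. In the limit of a large safety radius, the narrowest guaranteed annulus has width $4(V_H/\Omega_{\max})\arcsin(V_H/V)$, twice the full-information value. A range-rate sensor or a better estimator cannot reduce it. Once the state is in $\Theta$, the controller needs only to know whether the robot is inside or outside the auxiliary circle.

The result has three limitations. The bounds (3) leave a gap of order $1/r_s$, and the required radius grows as $V_H$ approaches $V$. The start-up maneuver is long and uses the set of all target motions consistent with the record. Finally, the range is assumed exact and continuously available, and the relay is ideal. The exact width at small radii and the effect of measurement noise remain open.
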